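# An Optimal Algorithm for Stable Sparse Recovery with Pooled Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse recovery when the learner can only pool coordinates: each query names a subset of the $n$ entries of an unknown real vector and returns their sum. The goal is a $k$-sparse estimate whose squared error is within a factor $1+\varepsilon$ of the best possible. For exactly sparse vectors this is coin weighing, which takes order $k\log n/\log 2k$ queries. For arbitrary vectors, the best bound known to us with pools is the non-adaptive $O((k/\varepsilon)\log(n/k))$, because the faster adaptive schemes rely on very large coefficients. We give a polynomial-time adaptive algorithm with $O(k/\varepsilon+k\log n/\log 2k)$ pooled queries, which is optimal for $n\ge 20k/\varepsilon^2$. Thus, for fixed $\varepsilon$, stable recovery costs no more than coin weighing. More generally, integer coefficients up to $W\le 2^{\sqrt k}$ give complexity $\Theta(k/\varepsilon+k\log n/\log(2kW))$. The main tool is a pool design that computes many weighted measurements exactly, at a constant number of pools each.

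## I. Introduction

An instance of sparse recovery is an unknown vector $x\in\mathbb R^n$. In each time slot, the learner chooses $v\in\{0,1,\dots,W\}^n$ and observes $\langle v,x\rangle$. We call this a *$W$-query*. In the basic case $W=1$, the learner picks a *pool* $S\subseteq[n]$ and sees $x(S)=\sum_{i\in S}x_i$, or equivalently the average over $S$. This is the problem of learning a linear function on the Boolean cube from value queries.

Let $\|\cdot\|$ be the Euclidean norm, and let $x_{-k}$ be $x$ with its $k$ largest entries in magnitude set to zero. The learner outputs a $k$-sparse $\hat x$. For every $x$, with probability at least $9/10$ over the learner's randomness, it must satisfy
$$\|x-\hat x\|^2\le(1+\varepsilon)\|x_{-k}\|^2. \tag{1}$$
We write $m_W(n,k,\varepsilon)$ for the least worst-case number of adaptive $W$-queries that achieves this. Throughout, $1\le k\le n$, $0<\varepsilon\le1$, logarithms are in base 2, and answers are exact.

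The problem has been studied in two forms. In the *exact* form, $x$ is promised to be $k$-sparse. In the *stable* form (1) there is no promise, and the tail $x_{-k}$ acts as noise in every pool.

### A. Related Works

The exact form with pools is the coin weighing problem of Erdős and Rényi [1]. Lindström [2] and Bshouty [3] gave efficient designs for integer weights. For arbitrary real weights, Bshouty and Mazzawi [4] proved that $O(k\log n/\log 2k)$ non-adaptive pools suffice. Choi [5] attained this order adaptively in randomized polynomial time.

For the stable form, Gilbert et al. [6] use $O((k/\varepsilon)\log(n/k))$ non-adaptive measurements with coefficients $0,\pm1$. For fixed $\varepsilon$, non-adaptive schemes need $\Omega(k\log(n/k))$ measurements even with real coefficients [7]. Indyk, Price and Woodruff [8] reduced the count to $O((k/\varepsilon)\log\log(n/k))$ using adaptivity and unrestricted coefficients. Nakos et al. [9] improved this to $O((k/\varepsilon)\log\log(1/\varepsilon)+k\log\log(n/k))$. The published adaptive lower bound is $\Omega(k/\varepsilon+\log\log n)$ [10], [11]. Related work treats limited adaptivity [12] and approximation in $\ell_q$ norms [13].

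Less is known when the measurement vectors are constrained, a question studied by Davenport et al. [14]. For Fourier measurements, adaptivity helps little: $\Omega(k\log(n/k)/\log\log n)$ measurements remain necessary [15].

Our algorithm uses several known devices. Reading the index of a dominant entry from digit-coded pools is classical [16], and Parupudi and Ghatak [17] apply it to best arm identification with averaged rewards. Hashing to a smaller dimension and shrinking a bucket at a doubly exponential rate come from [8]. Peeling comes from [6], [8], and superposition with successive cancellation is standard in information theory [18].

### B. Motivation and Contributions

The savings in [8], [9] come from coefficients as large as a power of $n/k$. Expanding these into pools bit by bit restores the factor $\log(n/k)$. Coin weighing instead extracts about $\log k$ bits from each pool, but the tail destroys those bits in any non-adaptive design. For fixed $\varepsilon$, the pooled complexity was therefore known only to lie between order $k\log n/\log 2k$ and order $k\log(n/k)$. We close this gap.

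- **Weighted Measurements from Pools:** We show that $P$ measurements with disjoint supports and $O(\log P)$-bit coefficients can be computed exactly from $O(P)$ pools, for every real $x$ (Lemma 3).
- **Algorithm and Guarantee:** We introduce *pooled superposition recovery* (PSR). For $1\le W\le2^{\sqrt k}$, it achieves (1) with $O(k/\varepsilon+k\log n/\log(2kW))$ queries (Theorem 2).
- **Optimality:** Two standard lower bound arguments show that this order is tight in $n$, $k$, $\varepsilon$ and $W$ when $n\ge20k/\varepsilon^2$ (Theorem 3).

## II. Preliminaries

Entries are ranked by magnitude, with ties broken by index. For a nonempty index set $C$, let $\mathrm{top}(C)$ be its highest-ranked index in the vector under discussion. An index $i$ is *$K$-heavy* for $y$ if $y_i\neq0$ and $y_i^2\ge\|y_{-K}\|^2/K$.

### A. Random Partitions

All cells of a fine random partition are simultaneously close to 1-sparse.

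**Lemma 1.** *Partition the indices of a fixed vector $z$ at random, so that any two share a cell with probability at most $\rho$. Let $\gamma_i\in[-1,1]$ be random weights. Let $\sigma_i$ be independent uniform signs, independent of the partition and the weights. For $t>0$,*
$$\mathbb P\Big(\max_{\text{cells }C}\Big|\sum_{i\in C\setminus\{\mathrm{top}(C)\}}\gamma_i\sigma_iz_i\Big|>t\Big)\le\frac{3\rho\|z\|^4}{t^4}.$$

The proof is in Appendix A.

### B. Norm Estimates

Let $y\in\mathbb R^N$. Draw independent $U_i$ uniformly from $[-\frac12,\frac12]$, and round each to the nearest multiple $g_i$ of $N^{-3}$. We call $s=|\sum_{i\in C}g_iy_i|$ a *norm estimate* of $C$.

**Lemma 2.** *We have $\mathbb E s^2\le\|y_C\|^2$, and $\mathbb P(s<\|y_C\|/\theta)\le6/\theta$ for $1\le\theta\le N^2$.*

The proof is in Appendix B. Table I compares the query bounds.

**Table I.** Query bounds. Some earlier schemes allow more than $k$ nonzero entries in the output.

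| Scheme | Input | Coefficients | Order of queries |
|---|---|---|---|
| [4], [5] | exactly sparse | $0,1$ | $k\log n/\log 2k$ |
| [6] | arbitrary | $0,\pm1$ | $(k/\varepsilon)\log(n/k)$ |
| [8] | arbitrary | unrestricted | $(k/\varepsilon)\log\log(n/k)$ |
| [9] | arbitrary | unrestricted | $(k/\varepsilon)\log\log(1/\varepsilon)+k\log\log(n/k)$ |
| PSR | arbitrary | $0,1$ | $k/\varepsilon+k\log n/\log 2k$ |
| PSR | arbitrary | $0,\dots,W$ | $k/\varepsilon+k\log n/\log(2kW)$ |

## III. PSR Algorithm

PSR compresses $x$ to a vector $y\in\mathbb R^N$, finds the large entries of $y$, and then recovers the original indices. With a large absolute constant $C_2$, its parameters are
$$\Lambda=\frac{20k}{\varepsilon},\qquad q=2kW,\qquad N=\lceil C_2q^2\Lambda^4\rceil,\qquad \varepsilon'=\frac{\varepsilon}{400},$$
$$K_0=\lceil400k/\varepsilon'\rceil,\qquad K_\ell=\big\lceil\max\{2^{-\ell}K_0,\sqrt{K_0}\}\big\rceil.$$
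Let $R$ be the least integer with $4^R>100k$.

**Algorithm 1: PSR**

1. Draw a uniform map $\phi:[n]\to[N]$ and independent uniform signs $\xi_i$. Define $y_c=\sum_{\phi(i)=c}\xi_ix_i$. A query to $y$ costs two queries to $x$.
2. Set $S=\emptyset$. For $\ell=0,\dots,R-1$, run LOCATE with parameter $K_\ell$ and fresh randomness on $y$ with the entries in $S$ zeroed. Add its list to $S$.
3. Query $y_c$ for each $c\in S$. Let $S'$ index the $k$ largest in magnitude, with $S'=S$ if $|S|<k$.
4. Decode at most one index from each set $\phi^{-1}(c)$, $c\in S'$ (Section III-E). Call the resulting set $\hat S$.
5. Query these entries and output $\hat x=x_{\hat S}$.

**Algorithm 2: LOCATE$(y,K)$**

1. Hash the indices into buckets and estimate the bucket norms (Section III-B).
2. For each bucket $b$, list the integer nearest to $\sum_{i\in b}iy_i/\sum_{i\in b}y_i$, if it is defined and lies in $[N]$.
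3. Shrink the admitted buckets using superposed measurements (Sections III-C and III-D).
4. List the index left in each surviving bucket.

Every call to LOCATE satisfies
$$2^{10}\le N\le(2KW)^D \tag{2}$$
for an absolute constant $D$, since $K_\ell\ge\sqrt{K_0}$.

### A. Pool Construction and Decoding

Suppose we want $\langle w_1,x\rangle,\dots,\langle w_P,x\rangle$, where the integer vectors $w_p$ have disjoint supports. First assume that their entries lie in $\{0,\dots,2^{d-1}\}$ and that $P\le\binom{3d}{d}$.

Give each $p$ its own $d$-element set $\alpha_p\subseteq[3d]$. This set has $2^{d-1}$ subsets of even size. Assign to each $i\in\mathrm{supp}(w_p)$ a family $\mathcal F_i$ of exactly $w_{p,i}$ of them. For every $J\subseteq[3d]$ with $|J|\le d$, query the pool
$$S_J=\bigcup_p\{i\in\mathrm{supp}(w_p):J\cap\alpha_p\in\mathcal F_i\}.$$
Then
$$\langle w_p,x\rangle=\sum_{J\subseteq\alpha_p}(-1)^{|J|}x(S_J). \tag{3}$$
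Indeed, an index $i\in\mathrm{supp}(w_p)$ has coefficient $|\mathcal F_i|=w_{p,i}$ on the right. If $i\in\mathrm{supp}(w_{p'})$ with $p'\ne p$, pick an element of $\alpha_p\setminus\alpha_{p'}$. Toggling it in $J$ flips the sign and does not affect whether $i\in S_J$, so the coefficient is zero.

Since $\binom{3d}{j-1}\le\frac12\binom{3d}{j}$ for $j\le d$, the design has at most $2\binom{3d}{d}$ pools.

For general $P$, take $d=\max\{1,\lfloor\frac13\log P\rfloor\}$, so that $\binom{3d}{d}\le3P$. Treating the vectors in batches of $\binom{3d}{d}$ uses at most $8P$ pools. For general integer entries, separate the positive and negative parts and apply the design to each digit in base $2^{d-1}+1$. Alternatively, each digit in base $W+1$ can be queried directly. Taking the cheaper method proves the following.

**Lemma 3.** *Any $P$ measurements with disjoint supports and integer coefficients of magnitude at most $V$ can be computed exactly from*
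$$O\Big(P\Big(1+\frac{\log V}{\log(2PW)}\Big)\Big)$$
*non-adaptive $W$-queries.*

**Remark 1.** Alternating sums of this kind underlie the designs in [2], [3]. Those designs use all levels of the subset lattice and obtain a triangular system, which is solved using the discreteness of $x$. Using a single level makes the system diagonal, so (3) holds for every real $x$. Choosing level $d$ out of $3d$ keeps the overhead constant. For $d=6$, a batch of 18,564 five-bit measurements costs 31,180 pools, or 1.68 pools each instead of five.

### B. Buckets and Scales

LOCATE assigns the indices independently and uniformly to $B=C_1K$ buckets, where $C_1$ is a large integer constant. It computes a norm estimate $s_b$ of each bucket. It also computes an independent norm estimate $\nu$ of a random set that contains each index independently with probability $1/(100K)$.

A bucket is *admitted* if $s_b>0$ and $\nu N^{-3}\le s_b\le\nu N^5$. For an admitted bucket, choose $\lambda_b\in[s_b,2s_b)$ so that $\lambda_b/\nu$ is an integer power of two. With fresh uniform signs $\sigma_i$, put
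$$z_i=\sigma_iy_i/\lambda_b\qquad(i\in b).$$
Put $z_i=0$ in all other buckets. Admission keeps the coefficients short enough for Lemma 3. Entries too large to be admitted are handled by step 2 of LOCATE.

### C. Shrinking a Bucket

Let $\beta_1=2^{10}$ and $\beta_{j+1}=\beta_j^2$. Let $L$ be the least index with $\beta_L\ge N$. Then $\beta_L\le N^2$ and $2^L\le\log N$.

For $j\le L$ and $1\le r\le128$, draw independent uniform labels $h_{j,r}(i)\in\{0,\dots,\beta_j-1\}$. The one exception is $h_{L,1}(i)=i-1$. Also set $h_{j,0}(i)=1$.

A *level-$j$ cell* is a class of indices that share a bucket and all labels of stages $1,\dots,j$. Level-0 cells are the nonempty buckets, and level-$L$ cells are singletons. The stage-$j$ *readings* of a level-$(j-1)$ cell $C$ are
$$u_{j,r}(C)=\sum_{i\in C}h_{j,r}(i)z_i,\qquad r=0,\dots,128.$$

Initially, the admitted buckets are *active*. An active bucket enters stage $j$ holding a level-$(j-1)$ cell $C$ and receives estimates $\hat u_r$ of its readings. It *passes* if $|\hat u_0|\ge1/\beta_j$. In that case it replaces $C$ by
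$$\{i\in C:h_{j,r}(i)=\mathrm{round}(\hat u_r/\hat u_0)\text{ for all }r\ge1\}.$$
The bucket becomes inactive if it does not pass or if this set is empty.

Write $i=\mathrm{top}(C)$. The estimates are *accurate* if $|\hat u_r-h_{j,r}(i)z_i|\le\beta_j^{-3}$ for all $r$. If they are accurate and the bucket passes, then
$$\Big|\frac{\hat u_r}{\hat u_0}-h_{j,r}(i)\Big|\le\beta_j\,(1+h_{j,r}(i))\,\beta_j^{-3}\le\frac1{\beta_j}<\frac12,$$
and $|z_i|\ge\beta_j^{-1}-\beta_j^{-3}\ge2/\beta_{j+1}$. This gives the next lemma.

**Lemma 4.** *Suppose the stage-$j$ estimates are accurate. If $|z_i|\ge2/\beta_j$, the bucket passes. If the bucket passes, then $i$ is the top of its new cell and $|z_i|\ge2/\beta_{j+1}$.*

### D. Superposition and Scheduling

Measuring every reading separately would cost order $KL$ queries. We remove the factor $L$ by letting buckets at different stages share a measurement.

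Split the buckets by number into $P=\lceil B/G\rceil$ groups of at most $G=2^L$. The $a$-th bucket of a group performs stage $j$ at step
$$a+2^L-2^{L-j+1}. \tag{4}$$
There are at most $2G$ steps. In each step, a group has at most one bucket $b_j$ at each stage $j$, and these buckets are distinct.

Let $u_{j,r}$ be the reading of the current cell of $b_j$, taken as zero if that bucket is absent or inactive. For each $r$ and each parity $e\in\{0,1\}$, the group measures
$$Y_{e,r}=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\beta_j^{12}u_{j,r}. \tag{5}$$

When a bucket survives stage $L$, it holds a single index $i$, and we query $y_i$. Its *predicted* readings are then $\tilde u_{j,r}=h_{j,r}(i)z_i$ for every stage $j$. A bucket that becomes inactive has all predicted readings zero. The estimates given to $b_j$ are
$$\hat u_r=\beta_j^{-12}\Big(Y_{e,r}-\sum_{j'>j,\ j'\equiv e}\beta_{j'}^{12}\tilde u_{j',r}\Big),\qquad e\equiv j, \tag{6}$$
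where $\tilde u_{j',r}$ belongs to the bucket $b_{j'}$ of the same step.

These estimates are available in time. Stage $L$ has nothing to subtract and is decoded immediately. If $j<L$ and $b_j$ is measured at step $t$, its next stage is at step $t+2^{L-j}$. By (4), each $b_{j'}$ with $j'>j$ finishes by step $t+2^{L-j'+1}-2$, which is earlier.

After multiplication by the largest $\lambda_b$, each measurement (5) has integer coefficients on $y$ of magnitude at most $2N^8\beta_L^{13}\le2N^{34}$. The $P$ groups have disjoint supports, so Lemma 3 applies to each choice of step, $e$ and $r$.

Moreover, $\log N=O(\log(2PW))$. This follows directly from (2) if $W\ge K$. Otherwise, $G\le\log N\le2D\log2K$, so $\log2P=\Omega(\log2K)$. Each step therefore costs $O(P)$ queries.

Lemma 3 also gives the bucket estimates and step 2 of LOCATE for $O(K)$ queries, and $\nu$ for $O(\log N)$ queries. Including the singleton queries, the total cost of LOCATE is
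$$O(PG+K+\log N)=O(K+\log N). \tag{7}$$

### E. Recovery of the Original Indices

Draw independent uniform labels $f_t(i)\in\{0,\dots,q-1\}$ for $i\in[n]$ and $1\le t\le t_*=\lceil\log n/\log q\rceil$. For each $c\in S'$, start from $C=\phi^{-1}(c)$. At step $t$, compute
$$\frac{\sum_{i\in C}f_t(i)\xi_ix_i}{\sum_{i\in C}\xi_ix_i}, \tag{8}$$
and keep the indices whose label $f_t(i)$ equals the nearest integer. Discard $C$ if the denominator vanishes. If one index remains at the end, return it.

The at most $k$ sets are disjoint, so each step costs $O(k)$ queries by Lemma 3 with $P=k$. This phase uses $O(k+k\log n/\log(2kW))$ queries.

## IV. Probability of Error of LOCATE

A wrong prediction in (6) corrupts other buckets, which may corrupt further ones. We show that these cascades are rare. In Sections IV-A and IV-B, probabilities are conditional on the assignment of indices to buckets.

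### A. Regular Pairs

Call a pair $(b,j)$ *regular* if both conditions below hold.

1. If $j\ge2$, then for every level-$(j-1)$ cell $C$ of $b$ and every $r$,
$$|u_{j,r}(C)-h_{j,r}(\mathrm{top}(C))z_{\mathrm{top}(C)}|\le\beta_j^{-13}. \tag{9}$$
2. For each $j'<j$, the bucket $b_{j'}$ in the same group and step satisfies $|u_{j',r}(C)|\le\beta_j^3$ for all its level-$(j'-1)$ cells $C$ and all $r$.

These conditions concern all cells, so they do not depend on which cells the algorithm selects.

By Lemma 2, a given bucket has $\|z_b\|>\beta_j$ with probability at most $6/\beta_j$. Now condition on the norm estimates, which are independent of the signs and labels, and suppose the bucket in question has norm at most $\beta_j$.

For condition 1, apply Lemma 1 with $\rho=\beta_{j-1}^{-128}=\beta_j^{-64}$, weights $h_{j,r}/\beta_j$ and $t=\beta_j^{-14}$. For each $r$, the failure probability is at most $3\beta_j^{-4}$.

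For condition 2, take $\rho=1$, weights $h_{j',r}/\beta_{j'}$ and $t=\beta_j^2$. Except with probability $3\beta_j^{-4}$, every reading with index $r$ has magnitude at most $\beta_{j'}(\beta_j+\beta_j^2)\le\beta_j^3$.

A union bound over $r$ and the at most $j$ buckets gives
$$\mathbb P((b,j)\text{ is not regular})\le j\big(6\beta_j^{-1}+387\beta_j^{-4}\big)\le7j/\beta_j. \tag{10}$$

### B. Propagation of Errors

Call $(b,j)$ *good* if it is regular and, in case $b$ enters stage $j$ active, $|\hat u_r-u_{j,r}|\le\beta_j^{-4}$ for all $r$. For $j\ge2$, an active bucket at a good pair has accurate estimates by (9).

**Lemma 5.** *Let $j\ge3$. If $(b,l)$ is good for all $l\ge j-1$, then bucket $b$ satisfies $|u_{j,r}-\tilde u_{j,r}|\le\beta_j^{-13}$ for all $r$.*

*Proof.* If $b$ enters stage $j$ inactive, both quantities are zero. Otherwise it passed stage $j-1$ with accurate estimates. By Lemma 4, the top $i$ of its current cell has $|z_i|\ge2/\beta_j$. Repeated use of Lemma 4 shows that $b$ passes every remaining stage and ends with $i$. The claim is then (9). ∎

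Suppose $(b,j)$ is regular and Lemma 5 applies to every higher bucket $b_{j'}$ in (6). The higher stages leave an error of at most $\sum_{j'}\beta_{j'}^{-1}\le1$ inside the parentheses. The lower stages contribute at most
$$\beta_j^3\sum_{j'\le j-2}\beta_{j'}^{12}\le2\beta_j^6.$$
Hence $|\hat u_r-u_{j,r}|\le\beta_j^{-12}+2\beta_j^{-6}\le\beta_j^{-4}$, and $(b,j)$ is good.

Consequently, a regular pair can fail to be good only if some $(b_{j'},l)$ is not good, with $j'\ge j+2$ and $l\ge j'-1$. In particular $l>j$, which is the purpose of separating the parities. For a given $l$ there are at most $l-j$ choices of $j'$. Writing $p_j=\max_b\mathbb P((b,j)\text{ is not good})$, we obtain
$$p_j\le\frac{7j}{\beta_j}+\sum_{l>j}(l-j)p_l.$$

Downward induction gives $p_j\le8j/\beta_j$. Indeed, $\beta_{j+d}\ge\beta_j\beta_1^d$ and $j+d\le j(d+1)$, so the sum is at most
$$\frac{j}{\beta_j}\sum_{d\ge1}8d(d+1)\beta_1^{-d}\le\frac j{\beta_j}.$$
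Thus, for any fixed bucket $b$,
$$\mathbb P(\text{some }(b,j)\text{ is not good})\le\sum_j\frac{8j}{\beta_j}\le0.01. \tag{11}$$

### C. Detection of a Heavy Index

Fix a $K$-heavy index $i$, and let $b$ be its bucket. Let $\mu$ and $\mu'$ be the $(K+1)$-th and $(500K+1)$-th largest magnitudes in $y$, taken as zero if they do not exist.

For large $C_1$, except with probability $0.01$, bucket $b$ contains none of the $500K$ largest entries other than $y_i$. Assume this event.

*Case 1: $|y_i|>4N^2\mu'$.* The ratio in step 2 of LOCATE differs from $i$ by at most $N^2\mu'/(|y_i|-N\mu')<1/3$. So $i$ is listed.

*Case 2: $|y_i|\le4N^2\mu'$.* Here $\mu'>0$. The set defining $\nu$ meets the $K$ largest entries with probability at most $0.01$. It misses the $500K$ largest with probability at most $e^{-5}$. By Lemma 2, except with probability $0.03$ in total,
$$\mu'N^{-2}\le\nu\le N\mu.$$
Heaviness gives $|y_i|\ge\mu/\sqrt K\ge\mu/N$. Therefore $\nu N^{-2}\le|y_i|\le4N^4\nu$.

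The entries of $y_{-K}$ other than $y_i$ contribute expected squared norm at most $\|y_{-K}\|^2/B\le y_i^2/C_1$ to $b$. Put $\delta=10/\sqrt{C_1}<1$. By Markov's inequality, except with probability $0.01$,
$$\|y_{b\setminus\{i\}}\|\le\delta|y_i|.$$
By Lemma 2, except with probability $0.02$, we then have $|y_i|/600\le s_b\le20|y_i|$. It follows that $b$ is admitted, $i=\mathrm{top}(b)$, and $1/40\le|z_i|\le600$.

Over the signs and labels, the remainder of each stage-1 reading has mean zero and variance at most $(600\beta_1\delta)^2$. For large $C_1$, Chebyshev's inequality gives
$$|u_{1,r}(b)-h_{1,r}(i)z_i|\le\beta_1^{-4}\quad\text{for all }r,$$
except with probability $0.01$.

By (11), all pairs $(b,j)$ are good except with probability $0.01$. On all these events, the estimates of $b$ are accurate at every stage, including the first. Since $|z_i|\ge2/\beta_1$, Lemma 4 shows that $b$ survives and lists $i$.

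The failure probabilities sum to at most $0.09$. Together with (7), this proves the following.

**Theorem 1.** *Under (2), LOCATE uses $O(K+\log N)$ $W$-queries and lists $O(K)$ indices. Each $K$-heavy index is listed with probability at least $9/10$.*

## V. Probability of Error of PSR

Let $H$ index the $k$ largest entries of $x$. Put $\tau=\|x_{-k}\|$, $\eta=\tau/\Lambda$ and $T=\phi(H)$.

### A. Peeling

Condition on $\phi$ and $\xi$, and let $\omega=\|y_{[N]\setminus T}\|$. Start with $M_0=T$, and define
$$A_\ell=\{c\in M_\ell:y_c^2>2\omega^2/K_\ell\}.$$
Let $M_{\ell+1}$ be the members of $A_\ell$ not listed in round $\ell$. We say that $M_\ell\setminus A_\ell$ is *abandoned* in round $\ell$.

Let $F_\ell$ be the event that $|M_p|\le100k\,4^{-p}$ for all $p\le\ell$. On $F_\ell$, the entries abandoned through round $\ell$ have squared norm at most
$$\sum_{p\ge0}100k\,4^{-p}\cdot\frac{2\omega^22^p}{K_0}\le\varepsilon'\omega^2.$$
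So the vector used in round $\ell$ has squared norm at most $2\omega^2$ outside $A_\ell$. Since $|A_\ell|\le K_\ell$, every member of $A_\ell$ is $K_\ell$-heavy for that vector.

Theorem 1 and induction give $\mathbb E[|M_{\ell+1}|\mathbf 1_{F_\ell}]\le k\,10^{-(\ell+1)}$. By Markov's inequality, $\mathbb P(F_\ell\setminus F_{\ell+1})\le0.4^{\ell+1}/100$. Thus $F_R$ holds with probability at least $0.99$. On $F_R$ the set $M_R$ is empty, so every member of $T\setminus S$ was abandoned, and
$$\|y_{T\setminus S}\|^2\le\varepsilon'\omega^2.$$

Only tail entries of $x$ contribute to $\omega$, so $\mathbb E\omega^2\le\tau^2$. Hence $\omega^2\le100\tau^2$ except with probability $0.01$. Altogether, with probability at least $0.98$,
$$\|y_{T\setminus S}\|^2\le\varepsilon\tau^2/4. \tag{12}$$

### B. Compression and Index Recovery

We need three further events.

- (a) The map $\phi$ is injective on $H$.
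- (b) For every nonempty $C=\phi^{-1}(c)$, we have $\big||y_c|-|x_{\mathrm{top}(C)}|\big|\le\eta$.
- (c) For every $i$ with $|x_i|>\eta$, the procedure of Section III-E returns $i$ if started from $\phi^{-1}(\phi(i))$.

If $\tau=0$, all tail sums below vanish and the bounds on them hold surely.

Event (a) fails with probability at most $k^2/N$.

For (b), Lemma 1 applied to the tail handles all $c\notin T$, with failure probability at most $3\Lambda^4/N$. For each $i\in H$, the tail contribution to $y_{\phi(i)}$ has second moment at most $\tau^2/N$. Chebyshev's inequality therefore handles all $c\in T$, on (a), with failure probability at most $k\Lambda^2/N$.

For (c), fix $i$ with $|x_i|>\eta$. Except with probability $k/N$, no other member of $H$ has image $\phi(i)$. Let $Q_t$ contain the indices outside $H\cup\{i\}$ that agree with $i$ on $\phi,f_1,\dots,f_{t-1}$. Define
$$e_t=\sum_{j\in Q_t}\xi_jx_j,\qquad e_t'=\sum_{j\in Q_t}(f_t(j)-f_t(i))\xi_jx_j.$$
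Both have second moment at most $q^2\tau^2/(Nq^{t-1})$. Summing over $t$, all of them have magnitude at most $\eta/4$, except with probability $64q^2\Lambda^2/N$.

In that case, by induction on $t$, the ratio (8) differs from $f_t(i)$ by $|e_t'|/|\xi_ix_i+e_t|\le1/3$. Every label of $i$ is thus decoded correctly. Another index shares its image and all its labels with probability at most $n/(Nq^{t_*})\le1/N$.

At most $k+\Lambda^2\le2\Lambda^2$ indices satisfy $|x_i|>\eta$. So (a), (b) and (c) fail with total probability $O(q^2\Lambda^4/N)$, which is at most $0.01$ for large $C_2$.

### C. Error of the Output

Assume (12) and events (a), (b) and (c). We have
$$\|x-\hat x\|^2=\tau^2+\|x_{H\setminus\hat S}\|^2-\|x_{\hat S\setminus H}\|^2.$$
By (c), each $i\in H\setminus\hat S$ falls into one of three cases.

1. If $|x_i|\le\eta$, it contributes at most $\eta^2$.
2. If $\phi(i)\notin S$, then $x_i^2\le2y_{\phi(i)}^2+2\eta^2$. By (a) and (12), the first terms sum to at most $\varepsilon\tau^2/2$.
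3. Otherwise, $|x_i|>\eta$ and $\phi(i)\in S\setminus S'$.

If the third case occurs, then $|S'|=k=|T|$. We can therefore match the indices in that case to distinct elements $c\in S'\setminus T$. The selection rule gives $|y_c|\ge|y_{\phi(i)}|>0$. By (b), the index $i'=\mathrm{top}(\phi^{-1}(c))$, which lies outside $H$, satisfies $|x_i|\le|x_{i'}|+2\eta$.

If $|x_{i'}|\le\eta$, then $x_i^2\le9\eta^2$. Otherwise $i'\in\hat S\setminus H$ by (c), and
$$x_i^2-x_{i'}^2\le4\eta|x_{i'}|+4\eta^2\le8\eta\tau.$$
Adding the contributions, and using $\eta\le\tau$,
$$\|x-\hat x\|^2\le\tau^2+\varepsilon\tau^2/2+9k\eta\tau\le(1+\varepsilon)\tau^2.$$

It remains to count queries. Steps 2 and 3 of PSR cost
$$O\Big(\sum_{\ell<R}(K_\ell+\log N)\Big)=O\big(K_0+R\sqrt{K_0}+R\log N\big).$$
Here $R=O(\log2k)$, and $\log N=O(\log K_0+\sqrt k)$ when $W\le2^{\sqrt k}$. The cost is therefore $O(k/\varepsilon)$. Adding the cost from Section III-E and the $k$ final queries yields the main result.

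**Theorem 2.** *Let $1\le W\le2^{\sqrt k}$. For every $x\in\mathbb R^n$, PSR returns a $k$-sparse vector satisfying (1) with probability at least $9/10$. It always uses*
$$O\Big(\frac k\varepsilon+\frac{k\log n}{\log(2kW)}\Big)$$
*$W$-queries and $\mathrm{poly}(n,W,1/\varepsilon)$ arithmetic operations.*

## VI. Lower Bound and Optimality

Assume $n\ge20k/\varepsilon^2$, and consider an algorithm that achieves (1) with $m$ queries. The two arguments below follow [1] and [10]. We include them to establish the bound in our exact model and parameter range.

### A. Dependence on the Dimension

If $x$ is the indicator of a $k$-element set, (1) requires exact recovery, and each answer takes one of $kW+1$ values. Some choice of the internal randomness succeeds on at least $9/10$ of these inputs. Hence $(kW+1)^m\ge0.9\binom nk$, and
$$m=\Omega\Big(\frac{k\log(n/k)}{\log(2kW)}\Big). \tag{13}$$

### B. Dependence on the Accuracy

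Let $A$ contain each index independently with probability $\pi=k/(2n)$. Take $x=a\mathbf 1_A+w$, where $w\sim\mathcal N(0,I_n)$ and $a^2=288\varepsilon n/k$. Let $\hat S$ be the support of the output.

With probability at least $0.9$, we have $\sum_iw_i^4\le30n$. By Cauchy–Schwarz, this implies $\|w\|^2\le6n$ and $\|w_U\|^2\le6\sqrt{kn}\le6\varepsilon n$ for every $|U|\le k$. If also $|A|\le k$ and (1) holds, then $\|x_{\hat S^c}\|^2\le(1+\varepsilon)\|x_{A^c}\|^2$, so
$$\|x_{A\setminus\hat S}\|^2\le\|w_{\hat S\setminus A}\|^2+\varepsilon\|w\|^2\le12\varepsilon n.$$
The triangle inequality gives $a|A\setminus\hat S|^{1/2}\le6\sqrt{\varepsilon n}$, that is, $|A\setminus\hat S|\le k/8$. This holds with probability at least $0.8$ for each fixed $A$ with $|A|\le k$.

By Markov's inequality, $\mathbb E[|A|\mathbf 1_{|A|\le k}]=\sum_i\pi\,\mathbb P(|A\setminus\{i\}|<k)\ge k/4$. Therefore
$$\mathbb E|A\cap\hat S|\ge0.8\,(k/4-k/8)=k/10. \tag{14}$$

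Fix the internal randomness so that (14) still holds. We may assume $m\le n$. Allowing real coefficients and applying Gram–Schmidt, we may also assume that the query vectors $v_1,\dots,v_m$ are orthonormal in every execution. Given $A$ and the past, the $t$-th answer is then Gaussian with mean $a\langle v_t,\mathbf 1_A\rangle$ and variance one.

Let $\mathbb P_i^0$ and $\mathbb P_i^1$ be the joint laws of $A\setminus\{i\}$ and the answers, given $i\notin A$ and $i\in A$ respectively. The chain rule for relative entropy, in nats, and $\pi\le1/2$ give
$$\sum_i\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i^1)=\frac{a^2}2\sum_i\mathbb E_i^0\sum_tv_{t,i}^2\le a^2m.$$
Likewise, $\sum_i\mathbb P_i^0(i\in\hat S)\le2k$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E|A\cap\hat S|=\pi\sum_i\mathbb P_i^1(i\in\hat S)\le\pi\big(2k+a\sqrt{nm/2}\big)\le\frac k{20}+6k\sqrt{\frac{\varepsilon m}{k}}.$$
Comparison with (14) shows that $m\ge k/(14400\varepsilon)$. Since $k\log k/\log(2kW)\le k$, this combines with (13) and Theorem 2 to give the following.

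**Theorem 3.** *For $n\ge20k/\varepsilon^2$ and $1\le W\le2^{\sqrt k}$,*
$$m_W(n,k,\varepsilon)=\Theta\Big(\frac k\varepsilon+\frac{k\log n}{\log(2kW)}\Big),$$
*with absolute implied constants.*

**Corollary 1.** *Fix $\varepsilon\in(0,1]$ and $\theta\in(0,1)$, and let $k=\lceil n^\theta\rceil$. Stable recovery takes $\Theta(k)$ adaptive pooled queries as $n\to\infty$.*

**Remark 2.** In this regime, non-adaptive schemes need $\Omega(k\log n)$ measurements [7], and the adaptive schemes of [8], [9] use $O(k\log\log n)$. Both of those bounds allow arbitrary real coefficients, whereas Corollary 1 uses only pools.

**Remark 3.** Within the range of Theorem 3, coefficients bounded by a fixed power of $k$ save at most a constant factor over pools.

## VII. Conclusions and Future Work

We determined the adaptive query complexity of stable sparse recovery with pools, up to constant factors, for $n\ge20k/\varepsilon^2$. It is the coin weighing bound plus $k/\varepsilon$. We also determined how it decreases as the coefficients grow up to $2^{\sqrt k}$. The algorithm arranges its weighted measurements in large batches with disjoint supports, and each batch is computed exactly from a comparable number of pools.

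The constants in our analysis are very large and have not been optimized. The guarantee allows an arbitrary tail in the signal but assumes exact answers, so the effect of independent noise on each answer remains to be determined. It would also be useful to know how few rounds of adaptivity suffice for the optimal number of pools.

## Appendix A: Proof of Lemma 1

For a cell $C$, let $R_C=\sum_{i\in C\setminus\{\mathrm{top}(C)\}}z_i^2$. Given the partition and the weights, the signed sum of that cell has fourth moment at most $3R_C^2$. For every $i\in C$ we have $\sum_{j\in C\setminus\{i\}}z_j^2\ge R_C$. Therefore
$$R_C^2\le\sum_{i\in C}z_i^2\sum_{j\in C\setminus\{i\}}z_j^2.$$
Summing over cells and taking expectations gives $\mathbb E\sum_CR_C^2\le\rho\|z\|^4$. Markov's inequality, applied to the sum of the fourth powers, completes the proof. ∎

## Appendix B: Proof of Lemma 2

The $g_i$ are independent, symmetric and bounded by one, which gives the first claim. For the second, assume $y_C\ne0$. Rounding changes the sum by at most $N^{-3}\sqrt N\|y_C\|\le\|y_C\|/\theta$. So $s<\|y_C\|/\theta$ implies $|\sum_{i\in C}U_iy_i|<2\|y_C\|/\theta$.

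Ball's theorem [19] states that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, $\sum_{i\in C}U_iy_i/\|y_C\|$ has density at most $\sqrt2$. The probability is therefore at most $4\sqrt2/\theta\le6/\theta$. ∎
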